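# Finer Action Grids Make Nash Equilibria Cheaper to Find: Query Budgets for Gaussian Process Games with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that coordinates independently designed applications has to find a stable joint configuration from costly evaluations of their utilities. Bayesian optimization is a natural tool for this task, but its existing guarantees become informative only at budgets exponential in the number $N$ of players. This paper determines the budget that is actually needed. The utilities are independent Gaussian processes with a radial basis function kernel, observed with noise at several fidelity levels, and each player has $A$ equally spaced actions in $[-1,1]$. For every fixed $\epsilon>0$, we prove that the smallest budget for finding an $\epsilon$-approximate pure Nash equilibrium (PNE) is
$$\exp\Big(\Theta\Big(\ln N+\frac{N\ln A}{A^2}\Big)\Big),$$
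uniformly in $2\le A\le\infty$. The budget is thus exponential on every fixed grid, and it is polynomial exactly when $A=\Omega(\sqrt N)$. With continuous actions, a polynomial budget reduces every player's incentive to deviate to $O(N^{-1/2})$. The upper bound is attained by STEER-PNE, a policy that reshapes each player's payoff curve through small moves of the other players. The lower bound holds for all adaptive multi-fidelity policies.

## I. Introduction

### A. Context and Motivation

In open network architectures such as O-RAN, applications from different vendors share resources while pursuing different objectives. Zhang, Simeone and Poor [1] model their coordination as a game with black-box utilities. A central optimizer spends a *query budget* on evaluations at various *fidelity* levels and recommends an action profile. The profile is judged by the players' *dissatisfaction*, which is the largest gain available from a unilateral deviation.

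The synthetic games of [1] have actions in $[-1,1]$ and utilities drawn independently from a Gaussian process (GP) with a radial basis function (RBF) kernel. Reference equilibria are computed on a uniform grid of 128 actions per player, and scalability to many players is left for future work. This suggests the following question. *How fast must the budget grow with the number of players, and does the grid matter?*

One might expect exponential growth in all cases, since learning even one utility function over the whole domain takes exponentially many evaluations. One might also expect a finer grid to make the task harder, since it adds both profiles and deviations. We show that both expectations are wrong.

The reason is geometric. If every player moves by order $N^{-1/2}$, the profile moves by a constant Euclidean distance. In a region of this size, polynomially many evaluations predict the utilities well. The region nevertheless contains exponentially many weakly correlated profiles, enough to include an approximate equilibrium. A coarse grid does not offer such small moves.

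### B. Related Work

*Bayesian optimization of Nash equilibria*: GP-based equilibrium search was studied in [2]. Regret bounds were given in [1], [3] for utilities of bounded norm in a reproducing kernel Hilbert space (RKHS), and in [4] for utilities drawn from GPs. These bounds depend on the maximal information gain [5]. For the RBF kernel, this quantity grows linearly in the number of queries until that number is exponential in $N$ (see Sec. IV). The methods of [2], [4] are designed for discretized action sets.

*Query complexity of equilibria*: Payoff queries were studied for several classes of games in [6]. In the worst case, approximate well-supported equilibria require exponentially many queries in $N$ [7], and related bounds hold for approximate Nash equilibria [8]. These results use specially constructed games, whereas our games are typical samples from the prior.

*Existence of approximate pure equilibria*: With independent continuous payoffs and boundedly many actions, an $\epsilon$-PNE exists with probability tending to one as $N$ grows [9]. Existence also holds when each player's influence on the others is slightly below $N^{-1/2}$ [10]. In our model, payoffs are correlated across profiles, and one player can change another's payoff by a constant.

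*Techniques*: Our exploration design is a sparse grid in the spirit of Smolyak [11]. Strengthening a second-moment bound by concentration is an idea of Frieze [12]. Our repair phase adapts the multi-stage method of Kim and Roche for the binary perceptron [13], which was used in [14] to correct approximate solutions. Our lower bound combines a trace inequality of King [15] with an induction in the style of the Sauer–Shelah lemma [16].

### C. Main Contributions

- We introduce STEER-PNE. Once $A$ exceeds a constant, it attains dissatisfaction $O(1/A+1/\sqrt N)$ with budget $\exp(O(\ln N+N\ln A/A^2))$. To our knowledge, this gives the first budget polynomial in $N$ for this model.
- We prove a matching lower bound. It holds for any fixed accuracy, for any adaptive choice of profiles and fidelities, and even without noise.
- With continuous actions, we show that a polynomial budget finds an $\epsilon$-PNE within $O(N^{-1/2})$, in every coordinate, of *any* profile prescribed in advance.

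The results concern the query budget as $N\to\infty$. The constants are large, and STEER-PNE takes exponential computation time.

### D. Organization

Sec. II states the problem, Sec. III describes STEER-PNE, and Sec. IV presents the guarantees. Sec. V concludes. The proofs are in the Appendix.

## II. Problem Statement

### A. Setting

Each player $n\in\mathcal N=\{1,\dots,N\}$ chooses an action in
$$\mathcal A=\Big\{-1+\frac{2j}{A-1}:\ j=0,\dots,A-1\Big\},$$
where $A\ge2$. For $A=\infty$ we set $\mathcal A=[-1,1]$. The utilities $u_1,\dots,u_N$ are independent zero-mean GPs on $[-1,1]^N$ with kernel
$$\kappa(\mathbf x,\mathbf x')=\exp(-h|\mathbf x-\mathbf x'|^2).\tag{1}$$
Throughout, $|\cdot|$ denotes the Euclidean or Hilbert norm, and $\operatorname{dist}$ the corresponding distance. The dissatisfaction of player $n$ at $\mathbf x\in\mathcal A^N$ is
$$f_n(\mathbf x)=\max_{a\in\mathcal A}u_n(a,\mathbf x_{-n})-u_n(\mathbf x).$$
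The profile $\mathbf x$ is an *$\epsilon$-PNE* if $\max_n f_n(\mathbf x)\le\epsilon$.

We call $u_n(\cdot,\mathbf x_{-n})$ the *payoff curve* of player $n$. For fixed $\mathbf x$, it has the law of the zero-mean GP $\xi$ on $[-1,1]$ with kernel $e^{-h(a-a')^2}$.

### B. Optimization

We use the observation model of [1]. There are $M$ fidelity levels, with $u_n^{(M)}=u_n$ and
$$u_n^{(m)}=\rho^{(m)}u_n^{(m+1)}+\sqrt{1-(\rho^{(m)})^2}\,q_n^{(m)}.$$
The residual processes $q_n^{(m)}$ are jointly independent of the utilities.

In round $t$, a policy chooses a profile $\mathbf x_t\in\mathcal A^N$ and a level $m_{n,t}$ for each player. It observes each $u_n^{(m_{n,t})}(\mathbf x_t)$ in independent Gaussian noise of variance $\sigma^2$. It pays $\sum_n\lambda^{(m_{n,t})}$, where $0<\lambda^{(1)}\le\dots\le\lambda^{(M)}=1$. Policies may be adaptive and randomized. After paying at most $\Lambda$ in total, the policy returns a profile $\hat{\mathbf x}\in\mathcal A^N$.

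Let $\Lambda^*_\epsilon(N,A)$ be the infimum of the budgets with which some policy returns an $\epsilon$-PNE with probability at least $2/3$. The probability includes the draw of the game. We will express this budget in terms of
$$H=\ln N+\frac{N\ln A}{A^2},\tag{2}$$
where the second term is zero for $A=\infty$.

## III. Steering Payoff Curves in Strategic Games

### A. Overview of STEER-PNE

STEER-PNE keeps every player close to a fixed action. It looks for a nearby profile at which all payoff curves have a prescribed shape. An *exploration phase* uses half of the players to achieve this up to a small average error. A *repair phase* uses the other half to remove the remaining error. All queries are made at fidelity $M$.

Let $\mathcal T$ be a maximal $1/N$-separated subset of $\mathcal A$ that contains $-1$. It has at most $2N+1$ elements, and every action is within $1/N$ of it.

**Definition 1 (Target).** A target is a pair $(L,\phi)$, where $L$ is a $d\times|\mathcal T|$ matrix with $d\le2N+1$, and $\phi\in\mathbb R^d$. A curve $\varphi$ *meets* the target if $\|L\varphi-\phi\|_\infty\le1$, where $L$ acts on the values of $\varphi$ on $\mathcal T$.

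Our main example is the *slope target*
$$(L\varphi)_a=\frac{\varphi(a)-\varphi(-1)}{a+1},\qquad \phi_a=-1,\qquad a\in\mathcal T\setminus\{-1\}.\tag{3}$$
A curve that meets it is maximized over $\mathcal T$ at $-1$.

The policy uses three constants $Q$, $C_1$ and $k_0\ge1$, chosen in Appendix B. Let $\delta$ be the smallest multiple of the grid spacing that is at least $\sqrt{k_0/N}$, with $\delta=\sqrt{k_0/N}$ for $A=\infty$. Set
$$k=N\delta^2,\qquad \omega=e^{-hk/8},\qquad K=\lceil5hQ^2k\rceil,\qquad U=(Q/\delta^2)^Ke^k,\qquad \tau=\frac1{N^2U}.\tag{4}$$

Fix an *anchor* $\mathbf x^0\in\mathcal A^N$. For $z\in\{0,\dots,Q-1\}^N$, obtain $\mathbf x(z)$ by moving each $x_i^0$ by $\delta z_i$ toward the farther endpoint of $[-1,1]$, with ties broken in a fixed way. These are valid profiles whenever $Q\delta\le1$.

### B. Whitened Gaussian Process

By (1), the payoff curves of player $n$ at $\mathbf x(z)$ and $\mathbf x(z')$ are copies of $\xi$ with correlation
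$$\kappa_n(z,z')=\exp(-h\delta^2|z_{-n}-z'_{-n}|^2).$$
The covariance of $L\xi$ may be ill-conditioned. To regularize it, the policy draws independent $\mathbb R^d$-valued zero-mean Gaussian fields $W_n$ with covariance $\kappa_n(z,z')\mathbf I$. Define
$$\Sigma=\operatorname{Cov}(L\xi)+N^{-2}\mathbf I,\qquad G_n(z)=\Sigma^{-1/2}\big(Lu_n(\cdot,\mathbf x_{-n}(z))+W_n(z)/N\big).\tag{5}$$
The fields $G_n$ are independent, with covariance $\kappa_n(z,z')\mathbf I$. We stack them as $\mathbf G(z)\in\mathbb R^{Nd}$.

With $\|v\|=\|\Sigma^{1/2}v\|_\infty$ and $\psi=\Sigma^{-1/2}\phi$, the policy aims at the convex sets
$$\mathcal S_b=\{\mathbf v\in\mathbb R^{Nd}:\ \|v_n-\psi\|\le b\text{ for all }n\}.$$

To *measure* $\mathbf G(z)$, the policy repeatedly queries the profiles $(a,\mathbf x_{-n}(z))$ for $a\in\mathcal T$ and $n\in\mathcal N$, and inserts the sample means into (5). The number of repetitions is fixed so that the estimate satisfies $\mathbb E|\hat{\mathbf G}(z)-\mathbf G(z)|^2\le\tau^4$.

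Both phases rely on the following expansion. Let $\mathcal J\subset\mathcal N$, let $y$ vanish on $\mathcal J$, and let $z$ be supported on $\mathcal J$. Put $\varrho_i=e^{-h\delta^2z_i^2}$, and let $z_{I'}$ agree with $z$ on $I'$ and vanish elsewhere. Then
$$G_n(y+z)=\sum_{I\subset\mathcal J\setminus\{n\}}\Big(\prod_{i\in\mathcal J\setminus(I\cup\{n\})}\varrho_i\Big)G_{n,I},\qquad G_{n,I}=\sum_{I'\subset I}\Big(\prod_{i\in I\setminus I'}(-\varrho_i)\Big)G_n(y+z_{I'}).\tag{6}$$
This is proved in Lemma 3 of Appendix A.

### C. Exploration Phase

Let $\mathcal N_0$ consist of the first $\lceil N/2\rceil$ players. Let $\mathcal C$ be a maximal set of points $z$ supported on $\mathcal N_0$ whose pairwise Hamming distances exceed $|\mathcal N_0|/2$. The policy proceeds as follows.

1. Measure $\mathbf G$ at every point supported on $\mathcal N_0$ with at most $K$ nonzero coordinates.
2. For each $z\in\mathcal C$, form a prediction $\tilde{\mathbf G}(z)$ from (6), with $y=0$ and $\mathcal J=\mathcal N_0$. Keep only the terms with $|I|\le K$, and use the measured values.
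3. Move to a point $z^0\in\mathcal C$ that minimizes $\operatorname{dist}(\tilde{\mathbf G}(z),\mathcal S_{3/8})$.

If $\omega\le N^{-2}$, the policy returns $\mathbf x(z^0)$. Otherwise it enters the repair phase.

### D. Repair Phase

Put $\varrho=e^{-h\delta^2}$ and $s=\sqrt{1-\varrho^2}$, and define
$$R_j=2^{-j}C_1\omega^{1/8}\sqrt N,\qquad r_j=\sqrt{sR_j},\qquad b_0=\tfrac12,\qquad b_{j+1}=b_j+2\sqrt{r_j}.$$
Episodes $j=0,1,\dots$ are run as long as $R_j>N^{-1/4}$. Episode $j$ starts at $z^j$ and uses a block $\mathcal N_{j+1}$ of $\lceil100R_j/s\rceil$ players that belong to no earlier block.

1. *Find the correction.* Measure $\mathbf G(z^j)$. Write the point of $\mathcal S_{b_j}$ nearest to $\hat{\mathbf G}(z^j)$ as $\hat{\mathbf G}(z^j)+\ell\mathbf w$, with $\ell\ge0$ and $|\mathbf w|=1$.
2. *Score single moves.* For $i\in\mathcal N_{j+1}$, define $\boldsymbol\zeta_i\in\mathbb R^{Nd}$ by
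$$\zeta_{i,n}=\big(G_n(z^j+\mathbf 1_{\{i\}})-\varrho\,G_n(z^j)\big)/s\qquad(n\ne i),$$
and let $\zeta_{i,i}$ be an independent standard Gaussian vector drawn by the policy. Measure $\mathbf G(z^j+\mathbf 1_{\{i\}})$, and compute the plug-in estimate $\hat Z_i$ of $Z_i=\langle\boldsymbol\zeta_i,\mathbf w\rangle$.
3. *Combine useful moves.* List the players with $\hat Z_i\in[2,3]$ in order of index. Let $I$ be the longest initial segment with $s\sum_{i\in I}\hat Z_i\le\ell$. Set $z^{j+1}=z^j+\mathbf 1_I$.

The policy returns $\mathbf x(z)$ at the last point $z$ reached.

## IV. Theoretical Analysis

We first explain why information-gain bounds cannot answer our question. The set $\{-1,1\}^N\subset\mathcal A^N$ contains $e^{N/8}$ points at pairwise Hamming distance at least $N/4$, and their kernel values are at most $e^{-hN}$. For $T\le\frac12e^{\min(h,1/8)N}$, any $T$ of these points have Gram matrix at least $\mathbf I/2$. The maximal information gain therefore satisfies
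$$\gamma_T\ge\frac T2\ln\Big(1+\frac1{2\sigma^2}\Big).$$
A guarantee of order $\sqrt{\gamma_T/T}$ thus shows no decay until $T$ is exponential in $N$, whatever the value of $A$.

### A. Technical Assumptions

**Assumption 1 (Fixed model).** The game and the observations follow Sec. II. The parameters $h>0$, $\sigma$ and $\lambda^{(1)}$ are known and do not depend on $N$ or $A$.

Assumption 1 is in force throughout. "With high probability" means with probability tending to one as $N\to\infty$, uniformly in $A$. The next assumption concerns only the target, and we will verify it for each target that we use.

**Assumption 2 (Reachable target).** There are constants $C_0,p>0$, independent of $N$ and $A$, such that the entries of $L$ are at most $C_0N$ in absolute value and
$$\|\phi\|_\infty\le C_0,\qquad \mathbb E\|L\xi\|_\infty\le C_0,\qquad \Pr\big(\|L\xi-\phi\|_\infty\le\tfrac18\big)\ge2p.$$

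### B. Budget Analysis

The first lemma says that if one random curve has a constant chance of taking a given shape, then all $N$ curves can be given that shape at once.

**Lemma 1 (Steering).** Under Assumption 2, the constants $Q,C_1,k_0$ can be chosen as functions of $h,C_0,p$ so that the following holds. For every $8Q\le A\le\infty$, every anchor and all large $N$, STEER-PNE uses budget $e^{O(H)}$. With high probability, all $N$ payoff curves at its output meet the target.

*Proof.* See Appendix B.

**Theorem 1 (Budget of STEER-PNE).** There are constants $A_0=A_0(h)$ and $C=C(h,\sigma)$ such that the following holds for $A_0\le A\le\infty$ and all large $N$. With the target (3) and the anchor $(-1,\dots,-1)$, STEER-PNE uses budget at most $e^{CH}$, and with high probability
$$\max_{n\in\mathcal N}f_n(\hat{\mathbf x})\le C\Big(\frac1A+\frac1{\sqrt N}\Big).$$

*Proof.* See Appendix C.

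For the converse, we bound the number of grid profiles about which $T$ queries can be informative. Let $\chi_{\mathbf x}=\kappa(\mathbf x,\cdot)$, a unit vector of the RKHS. If $P$ projects onto the span of the queried vectors, then $|P\chi_{\mathbf x}|^2$ is the reduction in the variance of $u_n(\mathbf x)$ given noiseless observations.

**Lemma 2 (Number of predictable profiles).** There is a constant $C=C(h)$ such that, for every finite $A\ge2$, every orthogonal projection $P$ of rank at most $T$, where $T\ge1$, every $\alpha\in(0,1]$ and every $\beta\ge1$,
$$\ln\#\{\mathbf x\in\mathcal A^N:|P\chi_{\mathbf x}|\ge\alpha\}\le4e^{-\beta}N+C\beta A^2\Big(\frac{\ln T}{\ln A}+\ln\frac1\alpha\Big).$$

*Proof.* See Appendix D.

**Theorem 2 (Lower bound).** For every $\epsilon\ge0$ there is $c=c(h,\epsilon)>0$ such that the following holds for all large $N$ and $2\le A\le c\sqrt N$. Any policy that uses at most $\exp(cN\ln A/A^2)$ rounds, at any fidelity levels, returns an $\epsilon$-PNE with probability at most $e^{-cN}$. This remains true if the policy may query anywhere in $[-1,1]^N$ without noise.

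*Proof.* See Appendix E.

The two theorems determine the logarithm of the optimal budget up to a constant factor.

**Corollary 1 (Optimal budget).** For every $\epsilon>0$ there are constants $c,C>0$ such that, for all large $N$ and all $2\le A\le\infty$,
$$e^{cH}\le\Lambda_\epsilon^*(N,A)\le e^{CH}.$$
In particular, the optimal budget is polynomial in $N$ if and only if $A=\Omega(\sqrt N)$.

*Proof.* See Appendix F.

| Actions per player | Optimal budget |
|---|---|
| $A$ fixed | $\exp(\Theta(N))$ |
| $A=\lceil N^a\rceil$, with $0<a<1/2$ | $\exp(\Theta(N^{1-2a}\ln N))$ |
| $A\ge\sqrt N$, or continuous actions | $N^{\Theta(1)}$ |

A grid profile that is an $\epsilon$-PNE of the continuous game is also one of the grid game. Hence any method that confines its recommendation to a fixed uniform grid needs an exponential budget on the continuous game, although a polynomial budget suffices without that restriction. Simulators of fixed positive cost cannot close this gap.

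Theorem 1 produces an equilibrium near a corner of the domain. The polynomial budget does not depend on this choice.

**Corollary 2 (Equilibria near any profile).** Let $A=\infty$ and $\epsilon>0$. There is $C=C(h,\sigma,\epsilon)$ such that, for every $\mathbf x^0\in[-1,1]^N$ chosen independently of the game, a budget $N^C$ yields with high probability an $\epsilon$-PNE $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\mathbf x^0\|_\infty\le C/\sqrt N$.

*Proof.* See Appendix C.

## V. Conclusion

We have determined how the query budget for approximate pure equilibria in RBF Gaussian process games depends on the numbers of players and actions, up to a constant factor in the exponent. Refining the action grid lowers the budget from exponential to polynomial, and order $\sqrt N$ actions per player are necessary and sufficient for the latter.

Three questions remain open. Our bounds do not identify the best polynomial degree for continuous actions. We do not know whether the exhaustive search in the exploration phase can be replaced by a polynomial-time computation. Nor do we know whether a polynomial budget reaches dissatisfaction $N^{-a}$ for every $a>1/2$.

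## Appendix

Below, $c$ and $C$ are positive constants, independent of $N$ and $A$, that may change from line to line.

### A. Gaussian Preliminaries

Let $g$ be a standard Gaussian vector and $F$ a 1-Lipschitz function. We use three standard facts.

- *Concentration* [17]. Each of $\Pr(F(g)\ge\mathbb EF(g)+t)$ and $\Pr(F(g)\le\mathbb EF(g)-t)$ is at most $e^{-t^2/2}$. The same bounds hold for the supremum of a continuous zero-mean GP on a compact set with variances at most one.
- *Poincaré inequality* [17]. $\operatorname{Var}F(g)\le\mathbb E|\nabla F(g)|^2$.
- *Hypercontractivity* [18]. If $g,g'$ are jointly Gaussian and standard, with $\mathbb E[gg'^{\sf T}]=\rho\mathbf I$ and $0\le\rho\le1$, then for Borel sets $E,E'$,
$$\Pr(g\in E,\ g'\in E')\le\big(\Pr(g\in E)\Pr(g'\in E')\big)^{1/(1+\rho)}.\tag{7}$$

**Lemma 3 (Orthogonal expansion).** Identity (6) holds. The vectors $G_{n,I}$ are independent, with covariances $\prod_{i\in I}(1-\varrho_i^2)\,\mathbf I$. Those with $I\ne\emptyset$ are jointly independent of the values of $\mathbf G$ at all points that vanish on $\mathcal J$.

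*Proof.* Each coordinate of $G_n(z)$ corresponds isometrically to a tensor $\bigotimes_{i\ne n}e_{z_i}$ of unit vectors with $\langle e_a,e_b\rangle=e^{-h\delta^2(a-b)^2}$. In each factor $i\in\mathcal J\setminus\{n\}$, write
$$e_{z_i}=\varrho_ie_0+(e_{z_i}-\varrho_ie_0).$$
The second summand is orthogonal to $e_0$ and has squared norm $1-\varrho_i^2$. Expanding the product gives (6) and the required orthogonality. Orthogonal jointly Gaussian variables are independent. ∎

It follows that the terms of (6) with $|I|>K$ have total covariance $\Pr(B>K)\,\mathbf I$. Here $B$ is a sum of independent Bernoulli variables with means $1-\varrho_i^2$, for $i\in\mathcal J\setminus\{n\}$.

Let $\mathcal B_\Delta=\{\mathbf v:\|v_n\|\le\Delta\text{ for all }n\}$. This set is symmetric, and $\mathcal S_b+\mathcal B_\Delta\subset\mathcal S_{b+\Delta}$.

**Lemma 4 (Small perturbations).** Let $\mathbf e\in\mathbb R^{Nd}$ be a zero-mean Gaussian vector with covariance at most $r^2\mathbf I$. Suppose that $\pi=\Pr(\|g\|>\Delta/r)\le1/2$, where $g$ is standard in $\mathbb R^d$. Then, with probability at least $1-e^{-t^2/2}$,
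$$\operatorname{dist}(\mathbf e,\mathcal B_\Delta)\le r\big(\sqrt{2\pi N}+t\big).$$

*Proof.* Let $F$ be the distance from $g$ to $\{v:\|v\|\le\Delta/r\}$. The Poincaré inequality gives $\operatorname{Var}F\le\pi$, and Cauchy–Schwarz gives $(\mathbb EF)^2\le\pi\mathbb EF^2$. Hence $\mathbb EF^2\le2\pi$. Summing over players, a standard $\mathbf g\in\mathbb R^{Nd}$ satisfies $\mathbb E\operatorname{dist}(r\mathbf g,\mathcal B_\Delta)\le r\sqrt{2\pi N}$.

The vector $r\mathbf g$ is distributed as $\mathbf e$ plus an independent zero-mean vector. Since the distance to a convex set is convex, Jensen's inequality gives the same bound for $\mathbf e$. Finally, $\operatorname{dist}(\mathbf e,\mathcal B_\Delta)$ is an $r$-Lipschitz function of a standard Gaussian vector, so concentration applies. ∎

### B. Proof of Lemma 1

Set $Q=\lceil64p^{-4}\rceil$. Since $\delta\le\sqrt{k_0/N}+4/A$ and $A\ge8Q$, we have $Q\delta\le1$ for large $N$. We choose $C_1$ next and $k_0$ last. Constants written $C$ in this proof do not depend on $k_0$. Note that $k\ge k_0$.

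For standard $g\in\mathbb R^d$, the vector $\Sigma^{1/2}g$ is distributed as $L\xi+g'/N$, with $g'$ standard and independent of $\xi$. For large $N$, Assumption 2 therefore gives $\mathbb E\|g\|\le C_0+1$ and
$$\Pr(\|g-\psi\|\le\tfrac14)\ge p,\qquad \|v\|\le C|v|,\qquad \mathbb E\|g\|^6\le C.\tag{8}$$
The second bound follows from Jensen's inequality in the form $\mathbb E\|g\|\ge\|v\|\,\mathbb E|\langle g,v\rangle|$ for $|v|=1$. The third then follows from concentration.

*Step 1: Budget and measurement errors.* The exploration phase measures at most
$$\sum_{j\le K}\binom NjQ^j\le(Q/\delta^2)^K(1+\delta^2)^N\le U$$
points. Since $Q\ge2$, the same expression bounds the sum of the absolute coefficients in each player's prediction. The repair phase makes at most $N$ measurements, as shown in Step 4.

By Markov's inequality, all measurement errors have norm at most $\tau$, except with probability $(U+N)\tau^2\le\tau$. The sequence of errors is independent of the field $\mathbf G$. From now on we work on this event.

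The operator norm of $\Sigma^{-1/2}$ is at most $N$, and $L$ has polynomial size and entries. One measurement therefore costs $N^{O(1)}\tau^{-4}$, and the total budget is $(NU)^{O(1)}$. By (4), $\ln U=O(k\ln(e/\delta))$. There are two cases.

- If $A=\infty$, or the grid spacing is at most $\sqrt{k_0/N}$, then $k\le4k_0$ and $1/\delta\le\sqrt N$.
- Otherwise $\delta=2/(A-1)$, so $k\le16N/A^2$ and $1/\delta\le A$.

In both cases $\ln U=O(H)$.

*Step 2: Some point of $\mathcal C$ nearly meets the target.* Let $m=|\mathcal N_0|$. A Hamming ball of radius $m/2$ contains at most $2^mQ^{m/2}$ points. Maximality of $\mathcal C$ gives
$$|\mathcal C|\ge(\sqrt Q/2)^m\ge(2/p)^N.$$
Distinct points of $\mathcal C$ differ in at least $N/8$ coordinates other than any given $n$. Hence $\kappa_n(z,z')\le\omega$ for such points.

Let $X$ count the points $z\in\mathcal C$ with $\mathbf G(z)\in\mathcal S_{1/4}$. By (8), $\mathbb EX\ge2^N$. Applying (7) to each player gives $\mathbb EX^2\le\mathbb EX+p^{-2\omega N}(\mathbb EX)^2$. Thus $Y=\min_{z\in\mathcal C}\operatorname{dist}(\mathbf G(z),\mathcal S_{1/4})$ satisfies
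$$\Pr(Y=0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac1{2^{-N}+p^{-2\omega N}}.\tag{9}$$
If $\omega\le N^{-2}$, this shows that $Y=0$ with high probability.

Suppose instead that $\omega>N^{-2}$. Every $\mathbf G(z)$ is the image of one common standard Gaussian vector under a matrix of norm one. So $Y$ is a 1-Lipschitz function of that vector, and $\Pr(Y=0)\le e^{-(\mathbb EY)^2/2}$. Comparing with (9) gives $(\mathbb EY)^2\le C(1+\omega N)$. Since $\omega^{1/8}\sqrt N\ge N^{1/4}$, concentration gives $Y\le C\omega^{1/8}\sqrt N$ with high probability.

*Step 3: The exploration phase finds such a point.* For $z\in\mathcal C$ we have $\sum_i(1-\varrho_i^2)\le2hQ^2k$. The Bernoulli sum defined after Lemma 3 therefore satisfies
$$\Pr(B>K)\le e^{-K}\,\mathbb Ee^B\le\exp(-K+4hQ^2k)\le\omega.$$
So the terms omitted from the prediction have covariance at most $\omega\mathbf I$.

Apply Lemma 4 to these terms with $r=\sqrt\omega$, $\Delta=1/8$ and $t=\sqrt{4N\ln Q}$. Its hypothesis holds by (8) if $k_0$ is large. Take a union bound over the at most $Q^N$ points of $\mathcal C$, and add the measurement error, which is at most $\sqrt NU\tau$. With high probability,
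$$\operatorname{dist}\big(\mathbf G(z)-\tilde{\mathbf G}(z),\mathcal B_{1/8}\big)\le\eta:=C\sqrt{\omega N}+N^{-3/2}\quad\text{for all }z\in\mathcal C.$$
Using this at $z^0$ and at the point attaining $Y$ yields
$$\operatorname{dist}(\mathbf G(z^0),\mathcal S_{1/2})\le\operatorname{dist}(\tilde{\mathbf G}(z^0),\mathcal S_{3/8})+\eta\le Y+2\eta.$$
If $\omega\le N^{-2}$, the right side is $O(N^{-1/2})$, and we go to Step 5. Otherwise it is at most $R_0=C_1\omega^{1/8}\sqrt N$ for a suitable $C_1$ that does not depend on $k_0$.

*Step 4: Each repair episode halves the error bound.* Here $\omega>N^{-2}$, so $k<(16/h)\ln N$. For large $N$,
$$hk\le Ns^2\le2hk,\qquad s=O\big(\sqrt{\ln N/N}\big),\qquad \varrho=1-o(1).$$
There are $O(\ln N)$ episodes, and $R_j/s\ge N^{1/5}$ in each of them. The blocks have total size at most
$$200R_0/s+O(\ln N)\le CN\omega^{1/8}+O(\ln N).$$
This is at most $N/3$ if $k_0$ is large. Thus enough players are available, and at most $N$ measurements are made.

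Also $r_0^2=sR_0\le C\sqrt k\,e^{-hk/64}$. By increasing $k_0$, we can make $kr_0$, and hence $r_0$, smaller than any given constant for all $k\ge k_0$. In particular, we can ensure that $b_j\le\frac12+13\sqrt{r_0}\le\frac34$ for all $j$.

We show by induction that
$$\operatorname{dist}(\mathbf G(z^j),\mathcal S_{b_j})\le R_j.\tag{10}$$
Assume (10) for episode $j$, and write $z,R,r,b$ for $z^j,R_j,r_j,b_j$.

Condition on all measurement errors, on the vectors $\zeta_{i,i}$ of earlier blocks, and on $\mathbf G$ at all points supported on $\mathcal N_0\cup\dots\cup\mathcal N_j$. This determines $z$, $\mathbf w$ and $\ell$, and $\ell\le R+\tau$. By Lemma 3, the vectors $\boldsymbol\zeta_i$ for $i\in\mathcal N_{j+1}$ remain independent standard Gaussians. They are also independent of the terms of order two or more in the expansion (6) around $z$.

We have $|\hat Z_i-Z_i|\le2\tau/s\le0.1$ and $\Pr(2.1\le Z_i\le2.9)>0.015$. By a Chernoff bound, at least $R/s$ players are listed, except with probability $e^{-cR/s}$. The full list then satisfies $s\sum\hat Z_i\ge2R>\ell$. The selected set therefore obeys
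$$\ell-3s\le s\sum_{i\in I}\hat Z_i\le\ell,\qquad s^2|I|\le sR=r^2.\tag{11}$$

Let $j_n=|I\setminus\{n\}|$, and let the matrix $\mathbf D$ multiply the $n$-th block of a vector by $\varrho^{j_n}$. By (11), $1-r^2\le\varrho^{j_n}\le1$. Expansion (6) gives
$$\mathbf G(z+\mathbf 1_I)=\mathbf D\mathbf G(z)+\frac s\varrho\,\mathbf D\sum_{i\in I}\boldsymbol\zeta_i-\mathbf o+\mathbf e'.$$
Here $o_n=\varrho^{j_n-1}s\,\zeta_{n,n}$ for $n\in I$ and $o_n=0$ otherwise, while $\mathbf e'$ collects the terms of order two or more.

Write $\boldsymbol\zeta_i=Z_i\mathbf w+\boldsymbol\zeta_i^\perp$, and put $\mathbf a=\hat{\mathbf G}(z)+\ell\mathbf w\in\mathcal S_b$. Then $\mathbf G(z+\mathbf 1_I)=\mathbf v_1+\mathbf v_2+\mathbf v_3$, where
$$\begin{aligned}
\mathbf v_1&=\mathbf D\mathbf a-\mathbf o,\\
\mathbf v_2&=\mathbf D\Big[\mathbf G(z)-\hat{\mathbf G}(z)+\Big(\frac s\varrho\sum_{i\in I}Z_i-\ell\Big)\mathbf w\Big],\\
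\mathbf v_3&=\frac s\varrho\,\mathbf D\sum_{i\in I}\boldsymbol\zeta_i^\perp+\mathbf e'.
\end{aligned}$$
We treat the three terms in turn.

For $\mathbf v_1$, concentration and (8) give $\|\zeta_{n,n}\|\le C\sqrt{\ln N}$ throughout the block, except with probability $1/N$. On this event,
$$\|v_{1,n}-\psi\|\le b+C_0r^2+Cs\sqrt{\ln N}\le b+\sqrt r.$$
The last step uses that $r\le r_0$ is small, that $s\sqrt{\ln N}=O(N^{-1/2}\ln N)$, and that $\sqrt r=(sR)^{1/4}\ge cN^{-3/16}$. So $\mathbf v_1\in\mathcal S_{b+\sqrt r}$.

For $\mathbf v_2$, (11) gives, for large $N$,
$$|\mathbf v_2|\le\tau+\varrho^{-1}(3s+2\tau N)+(\varrho^{-1}-1)\ell\le R/4.$$

For $\mathbf v_3$, condition also on all the $Z_i$. This determines $I$ and leaves the law of the $\boldsymbol\zeta_i^\perp$ and of the higher-order terms unchanged. The covariance of $\mathbf e'$ is at most $s^2|I|\,\mathbf I$ by Lemma 3. Hence $\mathbf v_3$ is zero-mean Gaussian with covariance at most $(\varrho^{-2}+1)r^2\mathbf I\preceq4r^2\mathbf I$.

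By (8), $\Pr(\|g\|>1/(2\sqrt r))\le Cr^3\le1/2$. Lemma 4 with $\Delta=\sqrt r$ now shows that, except with probability $1/N$,
$$\operatorname{dist}(\mathbf v_3,\mathcal B_{\sqrt r})\le Cr^{5/2}\sqrt N+Cr\sqrt{\ln N}\le CR\Big(\sqrt{kr_0}+\sqrt{s\ln N/R}\Big)\le R/4.$$
The middle step uses $r^2=sR$ and $Ns^2\le2hk$.

Adding the three bounds proves (10) for $j+1$. The total failure probability over all episodes is $O(\ln N/N)$.

*Step 5: Conclusion.* In both cases the final point $z$ satisfies $\operatorname{dist}(\mathbf G(z),\mathcal S_{3/4})\le N^{-1/4}$. By (8), $\|G_n(z)-\psi\|\le\frac34+CN^{-1/4}$ for all $n$. A union bound over $NdQ^N$ standard Gaussian variables gives $\max_{n,z'}\|W_n(z')\|_\infty\le C\sqrt N$ with high probability. Substituting in (5), we obtain
$$\|Lu_n(\cdot,\mathbf x_{-n}(z))-\phi\|_\infty\le\tfrac34+o(1)\le1\quad\text{for all }n.\qquad∎$$

### C. Proofs of Theorem 1 and Corollary 2

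The process $\xi$ has the representation
$$\xi(a)=e^{-ha^2}\sum_{j\ge0}g_j\frac{(2h)^{j/2}a^j}{\sqrt{j!}},$$
with independent standard Gaussian $g_j$. The $C^1[-1,1]$ norms of the terms have summable expectations. Hence $\mathbb E\|\xi\|_{C^1}<\infty$, and the tails of the series tend to zero in this norm.

Polynomials multiplied by $e^{-ha^2}$ are dense in $C^1[-1,1]$. Any finite set of coefficients lies near prescribed values with positive probability, independently of the remaining tail. Therefore $\xi$ lies in any given open ball of $C^1[-1,1]$ with positive probability.

Concentration and a union bound over the $NQ^N$ pairs $(n,z)$ show that, with high probability,
$$\max_{n,z}\ \sup_{a\in[-1,1]}\big|\partial_au_n(a,\mathbf x_{-n}(z))\big|\le C\sqrt N.\tag{12}$$
On this event, replacing an action by its nearest point in $\mathcal T$ changes any of these payoff curves by at most $C/\sqrt N$.

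*Theorem 1.* For the target (3), the entries of $L$ are at most $N$ in absolute value. The mean value theorem gives $\|L\xi\|_\infty\le\sup|\xi'|$ and $\|L\xi-\phi\|_\infty\le\sup|\xi'+1|$. So Assumption 2 holds with constants that depend only on $h$. Take $A_0=8Q$.

By Lemma 1, with high probability every curve $\varphi_n=u_n(\cdot,\hat{\mathbf x}_{-n})$ satisfies
$$-2(a+1)\le\varphi_n(a)-\varphi_n(-1)\le0\qquad(a\in\mathcal T).$$
Since $\hat x_n+1\le Q\delta$, the bound (12) gives
$$f_n(\hat{\mathbf x})\le2(Q\delta+1/N)+C/\sqrt N.$$
The theorem follows from $\delta\le\sqrt{k_0/N}+4/A$. ∎

*Corollary 2.* Use the anchor $\mathbf x^0$ and the target $L=(3/\epsilon)\mathbf I$, $\phi=0$. Assumption 2 holds with constants that depend only on $h$ and $\epsilon$. Lemma 1 gives $|\varphi_n|\le\epsilon/3$ on $\mathcal T$ for every $n$. By (12), $f_n(\hat{\mathbf x})\le2\epsilon/3+o(1)$ for every $n$. Finally, $\|\hat{\mathbf x}-\mathbf x^0\|_\infty\le Q\sqrt{k_0/N}$. ∎

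### D. Proof of Lemma 2

Put $\theta=1/\log_2A\in(0,1]$. Since the kernel is a product, we may identify $\chi_{\mathbf x}$ with $\chi_{x_1}\otimes\dots\otimes\chi_{x_n}$ for $\mathbf x\in\mathcal A^n$. For a nonempty set $\mathcal D\subset\mathcal A^n$, define
$$\Psi(\mathcal D)=-\ln\min_\mu\operatorname{tr}S_\mu^{1+\theta}\ge0,\qquad S_\mu=\sum_{\mathbf x\in\mathcal D}\mu(\mathbf x)\,\chi_{\mathbf x}\chi_{\mathbf x}^{\sf T},$$
where $\mu$ ranges over probability distributions on $\mathcal D$. We show that large sets have large $\Psi$, whereas a set of predictable profiles has small $\Psi$.

*Step 1: Two actions.* Let $a,b\in\mathcal A$ be $j\ge1$ grid steps apart, and let $\Gamma$ be one half of the Gram matrix of $\chi_a,\chi_b$. We claim that, for some $c_2=c_2(h)>0$,
$$\operatorname{tr}\Gamma^{1+\theta}\le\exp(-c_2j/A^2).\tag{13}$$
The eigenvalues of $\Gamma$ are $\ell=(1-e^{-h(a-b)^2})/2$ and $1-\ell$. Since $2j/A\le|a-b|\le\min(2,4j/A)$, there is $c_1=c_1(h)>0$ with
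$$c_1j^2/A^2\le\ell\le\min\big(\tfrac12,\ 8hj^2/A^2\big).$$
We have $\operatorname{tr}\Gamma^{1+\theta}\le1-\ell(1-\ell^\theta)$. It therefore suffices to bound $j(1-\ell^\theta)$ below by a positive constant. In all cases $1-\ell^\theta\ge1-2^{-\theta}\ge\theta/2$.

- If $j\ge\log_2A$, this gives $j(1-\ell^\theta)\ge1/2$.
- If $j<\log_2A$ and $8h(\log_2A)^2\le A$, then $\ell\le1/A$, so $1-\ell^\theta\ge1/2$.
- Only finitely many values of $A$ remain, and for these $\theta$ is bounded below.

This proves (13).

*Step 2: Two sections.* Write $\mathcal D_a=\{\mathbf y:(a,\mathbf y)\in\mathcal D\}$. Placing all the mass on one nonempty section shows that $\Psi(\mathcal D)\ge\Psi(\mathcal D_a)$. For two nonempty sections $j\ge1$ steps apart, we claim that
$$\Psi(\mathcal D)\ge\min\{\Psi(\mathcal D_a),\Psi(\mathcal D_b)\}+c_2j/A^2.\tag{14}$$

The following computation is King's [15, Lemma 2]. It uses the Lieb–Thirring inequality [19], which states that $\operatorname{tr}(Y^{1/2}XY^{1/2})^q\le\operatorname{tr}(X^qY^q)$ for positive semidefinite $X,Y$ and $q\ge1$.

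Let $S_a$ and $S_b$ be optimal for the two sections, and mix the corresponding distributions equally. The resulting operator is $S=VYV^{\sf T}$, where
$$Y=\operatorname{diag}(S_a,S_b),\qquad V(w_1,w_2)=(\chi_a\otimes w_1+\chi_b\otimes w_2)/\sqrt2.$$
Since $V^{\sf T}V=\Gamma\otimes\mathbf I$, the operator $S$ has the same nonzero eigenvalues as $Y^{1/2}(\Gamma\otimes\mathbf I)Y^{1/2}$. Hence
$$\operatorname{tr}S^{1+\theta}\le(\Gamma^{1+\theta})_{11}\operatorname{tr}S_a^{1+\theta}+(\Gamma^{1+\theta})_{22}\operatorname{tr}S_b^{1+\theta}.$$
Together with (13), this gives (14).

*Step 3: Counting.* We prove by induction on $n$ that
$$|\mathcal D|\le(1+4e^{-\beta})^n\exp\big(\beta A^2\Psi(\mathcal D)/c_2\big).\tag{15}$$
For $n=0$, both sides equal one. For $n\ge1$, let $a$ maximize $\Psi(\mathcal D_a)$ among the nonempty sections. By Step 2, every nonempty section $\mathcal D_b$ at $j\ge0$ steps from $a$ satisfies $\Psi(\mathcal D_b)\le\Psi(\mathcal D)-c_2j/A^2$. Apply the induction hypothesis to each section and sum. Since $1+2\sum_{j\ge1}e^{-\beta j}\le1+4e^{-\beta}$ for $\beta\ge1$, we obtain (15).

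*Step 4: Low rank.* Let $\mathcal D$ be the set counted in the lemma, which we may assume nonempty, and let $\mu$ be optimal for it. Hölder's inequality for traces gives
$$\alpha^2\le\operatorname{tr}(PS_\mu)\le T^{\theta/(1+\theta)}e^{-\Psi(\mathcal D)/(1+\theta)}.$$
Thus $\Psi(\mathcal D)\le\theta\ln T+4\ln(1/\alpha)$. Substituting in (15) proves the lemma. ∎

### E. Proof of Theorem 2

Give the policy all residual processes, all noise variables and its random seed. In each round, give it the exact values $u_1(\mathbf x_t),\dots,u_N(\mathbf x_t)$. It can then reproduce its original observations at any fidelity. The added variables are independent of the utilities, so we may condition on them. It therefore suffices to treat a deterministic policy that makes exactly $T=\lfloor\exp(cN\ln A/A^2)\rfloor$ noiseless queries.

Let $\mathcal F_t$ be the history after $t$ rounds, and let $P_t$ project onto the span of $\chi_{\mathbf x_1},\dots,\chi_{\mathbf x_t}$. Then $P_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_t$, the utilities are independent GPs with covariance $\langle\chi_{\mathbf x},(\mathbf I-P_t)\chi_{\mathbf x'}\rangle$.

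*Step 1: One deviation per player.* For $\mathbf x\in\mathcal A^N$, let $\mathbf x^{(n)}$ replace $x_n$ by the farther endpoint of $[-1,1]$. Define
$$D_n(\mathbf x)=u_n(\mathbf x^{(n)})-u_n(\mathbf x),\qquad v_{n,\mathbf x}=\chi_{\mathbf x^{(n)}}-\chi_{\mathbf x}.$$
At an $\epsilon$-PNE, $D_n(\mathbf x)\le\epsilon$ for all $n$. Put $\alpha_j=2^{-j}\sqrt{1-e^{-h}}$ for $j\ge0$. The deviation has length at least one, so $|v_{n,\mathbf x}|^2\ge2\alpha_0^2$.

With $\Phi$ the standard normal distribution function, define $\nu\in(0,1/2)$ by
$$e^{-4\nu}=\Phi(13+\epsilon/\alpha_0).$$
Let $t_j(\mathbf x)$ be the last time $t\in\{0,\dots,T\}$ at which $\max_n|P_tv_{n,\mathbf x}|\le\alpha_j$. This maximum is nondecreasing in $t$ and is known one round in advance. Hence $t_j(\mathbf x)$ is a stopping time, and $t_{j+1}(\mathbf x)\le t_j(\mathbf x)$.

*Step 2: Few profiles become predictable.* If $t_j(\mathbf x)<T$, then $|P_T\chi_{\mathbf y}|>\alpha_j/2$ for some grid profile $\mathbf y$ that differs from $\mathbf x$ in at most one coordinate. Each $\mathbf y$ accounts for at most $NA$ profiles $\mathbf x$. By Lemma 2 and $A^2\le c^2N$,
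$$\ln\#\{\mathbf x:t_j(\mathbf x)<T\}\le\ln(NA)+N\Big(4e^{-\beta}+C\beta\big(c+c^2\ln(2/\alpha_0)+c^2j\big)\Big).$$
Choose $\beta$ large and then $c$ small. For large $N$ we obtain, for every history and every $j\ge0$,
$$\#\{\mathbf x:t_j(\mathbf x)<T\}\le e^{(j+1)\nu N}.\tag{16}$$

*Step 3: The posterior means are small at time $t_0(\mathbf x)$.* Fix $\mathbf x$, and let $\mathbf m_t\in\mathbb R^N$ have entries $m_{t,n}=\mathbb E[D_n(\mathbf x)\mid\mathcal F_t]$. Given $\mathcal F_{t-1}$, the entries of $\mathbf m_t-\mathbf m_{t-1}$ are independent zero-mean Gaussians with variances $|P_tv_{n,\mathbf x}|^2-|P_{t-1}v_{n,\mathbf x}|^2$. So, for every $\mathbf b\in\mathbb R^N$,
$$\exp\Big(\langle\mathbf b,\mathbf m_t\rangle-\frac12\sum_nb_n^2|P_tv_{n,\mathbf x}|^2\Big)$$
is a martingale. For $\boldsymbol\Delta_j=\mathbf m_{t_j}-\mathbf m_{t_{j+1}}$, optional stopping gives
$$\mathbb E\big[e^{\langle\mathbf b,\boldsymbol\Delta_j\rangle}\mid\mathcal F_{t_{j+1}}\big]\le e^{\alpha_j^2|\mathbf b|^2/2}.$$
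Average this over a zero-mean Gaussian $\mathbf b$ with covariance $\mathbf I/(2\alpha_j^2)$. The result is $\mathbb E[\exp(|\boldsymbol\Delta_j|^2/(4\alpha_j^2))\mid\mathcal F_{t_{j+1}}]\le2^{N/2}$. Since $\boldsymbol\Delta_j=0$ when $t_{j+1}=T$, Markov's inequality yields
$$\Pr\Big(|\boldsymbol\Delta_j|>2\alpha_j\sqrt{(2j+3)N}\Big)\le e^{-(2j+2)N}\Pr\big(t_{j+1}(\mathbf x)<T\big).$$

By (16) and $\nu<1/2$, the sum of the right side over $\mathbf x$ is at most $e^{-(j+1)N}$. Summing over $j$, none of these events occurs, except with probability $2e^{-N}$.

For each history and all large $j$, the projections $P_{t_j}v_{n,\mathbf x}$ vanish, so $\mathbf m_{t_j}=0$. Outside the exceptional event, every profile $\mathbf x$ therefore satisfies
$$|\mathbf m_{t_0}|\le2\alpha_0\sqrt N\sum_{j\ge0}2^{-j}\sqrt{2j+3}\le9\alpha_0\sqrt N.\tag{17}$$

*Step 4: The remaining randomness.* Condition on $\mathcal F_{t_0(\mathbf x)}$, and suppose that (17) holds for this $\mathbf x$. At least half of the players have $|m_{t_0,n}|\le13\alpha_0$. The variables $D_n(\mathbf x)$ are conditionally independent Gaussians with variances at least $2\alpha_0^2-\alpha_0^2=\alpha_0^2$. So $\mathbf x$ is an $\epsilon$-PNE with conditional probability at most $(e^{-4\nu})^{N/2}=e^{-2\nu N}$.

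By (16), the probability that some $\mathbf x$ with $t_0(\mathbf x)<T$ satisfies (17) and is an $\epsilon$-PNE is at most $e^{-\nu N}$. If the output has $t_0(\hat{\mathbf x})=T$, we apply the conditional bound directly, since $\hat{\mathbf x}$ is $\mathcal F_T$-measurable. The total success probability is at most
$$2e^{-N}+e^{-\nu N}+e^{-2\nu N}.$$
This is at most $e^{-cN}$ for $c\le\nu/2$ and large $N$. The queries were never required to lie on the grid. ∎

### F. Proof of Corollary 1

*Lower bound.* Each round costs at least $\lambda^{(1)}N$. With no rounds, the deviations of Appendix E show that the success probability is at most $\Phi(\epsilon/\alpha_0)^N$, which tends to zero. Hence $\Lambda_\epsilon^*\ge\lambda^{(1)}N$.

Let $c$ be the constant of Theorem 2. If $A>c\sqrt N$, then $H=O(\ln N)$, and the bound just proved suffices. Otherwise Theorem 2 gives $\Lambda_\epsilon^*\ge\lambda^{(1)}N\exp(cN\ln A/A^2)$.

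*Upper bound.* Theorem 1 covers all $A$ above a constant that depends on $h,\sigma,\epsilon$. Fix one of the finitely many remaining values of $A$, so that $H=\Theta(N)$. We first show that an $\epsilon/2$-PNE exists with high probability.

For $a\in\mathcal A$, let $p_a=\Pr(\xi(a)\ge\max_{\mathcal A}\xi-\epsilon/2)$. The Gaussian vector $(\xi(a))_{a\in\mathcal A}$ is nondegenerate, so every $p_a$ is positive and $\sum_ap_a>1$. The number $X$ of $\epsilon/2$-PNEs has mean $(\sum_ap_a)^N$, which grows exponentially.

Pairs of profiles at Hamming distance at most $\sqrt N$ contribute at most $e^{o(N)}\mathbb EX$ to $\mathbb EX^2$. For any other pair, the two payoff curves of each player have correlation at most $e^{-c\sqrt N}$. By (7), the probability that both profiles are $\epsilon/2$-PNEs is at most $1+o(1)$ times the product of their probabilities. Thus $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$, and $X>0$ with high probability.

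Now query every profile $O(N)$ times at fidelity $M$. With high probability, all utilities are estimated within $\epsilon/8$, and hence all dissatisfactions within $\epsilon/4$. A profile that minimizes the largest estimated dissatisfaction is then an $\epsilon$-PNE. The budget is $O(N^2A^N)=e^{O(H)}$. ∎
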